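\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bg}{\overline{g}}
\newcommand{\ws}{|w|}
\newcommand{\lmin}{\lambda_{\min}}

\title{Volume of quasi-homogeneous sublevel sets:\\
A short proof of the exponential convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two generalized eigenvalues by which Henrion and Lasserre enclose
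the volume of a sublevel set of a positive quasi-homogeneous polynomial. Their
main theorem says that this enclosure shrinks exponentially fast with the
relaxation order.

We give a short elementary proof. Pell's identity for Chebyshev polynomials
bounds the width of the enclosure in one line, in terms of the integral of one
explicit polynomial. That polynomial has only real roots, and Bernoulli's
inequality estimates the integral. The resulting constant is explicit at every
order.

We also show that the rate is exact, polynomial prefactor included, and that it
passes to the multivariate moment-SOS hierarchy through a single square.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a polynomial $g$ whose sublevel set
\[
K \;:=\; \{x\in\R^n : g(x)\le 1\}
\]
is compact, one would like to compute guaranteed bounds on the Lebesgue volume
$\vol K$, and to know in advance how tight they will be.

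\paragraph{Moment-SOS hierarchies}
The moment-sums-of-squares (SOS) hierarchy of \cite{hls} produces converging
upper bounds by semidefinite programming, and constraints derived from Stokes'
theorem speed it up \cite{tlh}. For general sets, logarithmic rates were proved
in \cite{kh} and algebraic ones in \cite{stl}.

\paragraph{Pushforward and eigenvalue bounds}
The problem becomes univariate if one works with the image under $g$ of the
uniform measure on a box \cite{jhw}. For homogeneous $g$, Lasserre \cite{l19}
obtained in this way upper bounds that are generalized eigenvalues of Hankel
matrices. Henrion and Lasserre \cite{hl} extended the method to
quasi-homogeneous $g$, added lower bounds, and proved that the resulting
algorithm, called \textsc{Gevp}, converges exponentially. That theorem is the
subject of this note.

\subsection{The quasi-homogeneous volume problem}

Let $w_1,\dots,w_n$ and $m$ be positive integers, and put
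$\ws:=w_1+\dots+w_n$ and $\kappa:=\ws/m$. Our hypotheses are those of \cite{hl}.

\begin{assumption}[Quasi-homogeneity and positivity]
We have $g(s^{w_1}x_1,\dots,s^{w_n}x_n)=s^m g(x)$ for all $s>0$ and $x\in\R^n$,
and $g(x)>0$ for $x\ne0$.
\end{assumption}

\begin{assumption}[Bounding box]
We have $K\subseteq B:=[-1,1]^n$, and a number $\bg>1$ is given with
$g\le\bg$ on $B$.
\end{assumption}

The rate will be expressed through
\[
\gamma \;:=\; \frac{\sqrt{\bg}+1}{\sqrt{\bg}-1}\;>\;1 .
\]

\paragraph{Running example}
We borrow from \cite{hl} the polynomial $g=x_1^4+x_2^2$, for which $w=(1,2)$,
$m=4$, $\kappa=3/4$, $\bg=2$, $\gamma=3+2\sqrt2$ and $\vol K\approx3.49608$.

\subsection{Background: the exponential rate and its proof}

At order $r\ge1$, \textsc{Gevp} returns two numbers $v_r^\pm$, defined in
\eqref{eq:v} below. By \cite[Prop.~4, Thms.~4 and~5]{hl}, both are monotone in
$r$ and
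\begin{equation}\label{eq:HL}
v_r^-\;\le\;\vol K\;\le\;v_r^+,\qquad
v_r^+-v_r^-\;\le\;C\,r^{\kappa}\gamma^{-2r},
\end{equation}
where $C$ depends only on $n$, $m$, $w$ and $\bg$.

The proof in \cite{hl} is the only one we know of. It identifies the image
measure on $[0,1]$ by the divergence theorem and the determinacy of the moment
problem. It then writes each of $v_r^+-\vol K$ and $\vol K-v_r^-$ as the minimum
of a Rayleigh quotient and inserts a Chebyshev polynomial, a device familiar
from the analysis of the Lanczos method \cite{kaniel}. The two quotients are
estimated separately, using the Green function of the complement of $[1,\bg]$,
a linear minorant of that function, and an incomplete Gamma integral. Small
orders are absorbed into the constant.

\subsection{Contribution}

\begin{enumerate}[leftmargin=*,itemsep=0.5em]
\item \textbf{A short proof with an explicit constant.}
Sections~\ref{sec:push} and~\ref{sec:gevp} prove \eqref{eq:HL} from the
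definitions. We keep the test polynomial that \cite{hl} uses for the upper
bound, but for the lower bound we take its partner in Pell's identity. When the
two resulting inequalities are added, the moments of $g$ cancel, so the two
gaps need not be estimated separately. One integral remains, and factoring its
integrand replaces all of the analysis above.

\item \textbf{Complements.}
The later sections are not needed for \eqref{eq:HL}. The rate is sometimes
quoted in \cite{hl} as $O(\gamma^{-2r})$. Section~\ref{sec:sharp} shows that
the factor $r^\kappa$ is necessary, so that \eqref{eq:HL} is the correct
form of the theorem. Sections~\ref{sec:sos} and~\ref{sec:cheb} briefly derive
the other two rates of \cite{hl}, for the multivariate hierarchy and for the
algorithm \textsc{Cheb}.
\end{enumerate}

Pell's identity is classical. Its reading as an SOS decomposition of the
constant $1$ is emphasized by Lasserre \cite{pell}, and related Chebyshev
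identities give exact relaxation errors in polynomial optimization
\cite{stengle,hs}. The scaling law behind Lemma~\ref{lem:scale} is also
standard, see e.g.\ \cite{level}, and a planar version of that lemma appears in
\cite[Sec.~7.1]{hl}.

\section{Pushforward representation}\label{sec:push}

Let $\nu$ be the law of $g(x)$ for $x$ uniform in $B$. It is a probability
measure on $[0,\bg]$, with moments $2^{-n}\int_B g^k\,dx$. Let $\nu_w$ be the
probability measure $\kappa t^{\kappa-1}dt$ on $[0,1]$, with moments
$\ws/(\ws+km)$. Write $\alpha:=2^{-n}\vol K$.

\begin{lemma}[Scaling]\label{lem:scale}
We have $\nu=\alpha\,\nu_w+\hat\nu$, where $\hat\nu\ge0$ is the restriction of
$\nu$ to $(1,\bg]$.
\end{lemma}

\begin{proof}
The linear map $\delta_s(x):=(s^{w_1/m}x_1,\dots,s^{w_n/m}x_n)$ has determinant
$s^\kappa$, and $g\circ\delta_s=s\,g$. For $0<s\le1$ the set
$\{g\le s\}=\delta_s(K)$ lies in $K\subseteq B$. Hence
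$\nu([0,s])=\alpha s^\kappa=\alpha\,\nu_w([0,s])$, so $\nu$ and $\alpha\nu_w$
agree on $[0,1]$.
\end{proof}

\section{Generalized eigenvalue bounds (\textsc{Gevp})}\label{sec:gevp}

\subsection{The two bounds}

Let $\R[t]_r$ be the space of polynomials of degree at most $r$. For a signed
measure $\sigma$, the Hankel matrix
$M_r(\sigma):=(\int t^{i+j}d\sigma)_{0\le i,j\le r}$ represents the quadratic
form $p\mapsto\int p^2d\sigma$ on $\R[t]_r$. For symmetric matrices $M$ and
$M'\succ0$, the smallest generalized eigenvalue $\lmin(M,M')$ is characterized
by the equivalence of $\lambda\le\lmin(M,M')$ and $M-\lambda M'\succeq0$.

Put $h(t):=(t-1)(\bg-t)$. The bounds of \cite{hl} are
\begin{equation}\label{eq:v}
v_r^+:=2^n\lmin\bigl(M_r(\nu),M_r(\nu_w)\bigr),\qquad
v_r^-:=-2^n\lmin\bigl(M_{r-1}(h\nu),-M_{r-1}(h\nu_w)\bigr).
\end{equation}
In each pair the second matrix is positive definite, because $\nu_w$ and
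$-h\nu_w$ have positive densities on $(0,1)$. With
$\alpha_r^\pm:=2^{-n}v_r^\pm$ and
\[
L_a(\psi)\;:=\;\int\psi\,d\nu-a\int\psi\,d\nu_w\qquad(a\in\R),
\]
definition \eqref{eq:v} says that
\begin{align}
a\le\alpha_r^+ &\iff L_a(p^2)\ge0\quad\text{for all }p\in\R[t]_r,
\label{eq:up}\\
a\ge\alpha_r^- &\iff L_a(hq^2)\ge0\quad\text{for all }q\in\R[t]_{r-1}.
\label{eq:low}
\end{align}

\begin{proposition}[Monotone bracket]\label{prop:bracket}
For all $r\ge1$ we have $v_r^-\le v_{r+1}^-\le\vol K\le v_{r+1}^+\le v_r^+$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:scale}, $L_\alpha$ is integration against $\hat\nu$, and
$h\ge0$ on $[1,\bg]$. So $a=\alpha$ satisfies the right-hand conditions in
\eqref{eq:up} and \eqref{eq:low}. These conditions become stronger as $r$
grows.
\end{proof}

\subsection{Exponential convergence rate}

The Chebyshev polynomials are defined by $T_k(\cos\theta)=\cos k\theta$ and
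$U_{k-1}(\cos\theta)\sin\theta=\sin k\theta$. The same formulas hold with
$\cosh$ and $\sinh$. The polynomial $U_{k-1}$ has degree $k-1$ and roots
$\cos(j\pi/k)$, $0<j<k$. The relation $\cos^2+\sin^2=1$ becomes \emph{Pell's
identity}
\[
T_r(u)^2+(1-u^2)\,U_{r-1}(u)^2\;=\;1 .
\]
We use it in the variable $u(t):=(\bg+1-2t)/(\bg-1)$, which maps $[1,\bg]$ onto
$[-1,1]$ and satisfies
\[
1-u(t)^2=\frac{4h(t)}{(\bg-1)^2},\qquad
u(0)=\frac{\gamma+\gamma^{-1}}2=\cosh(\log\gamma).
\]

\begin{theorem}[Exponential convergence]\label{thm:main}
For all $r\ge1$,
\begin{equation}\label{eq:main}
v_r^+-v_r^-\;\le\;(2^n-\vol K)\,\frac{(\kappa+1)(2r)^\kappa}{\sinh^2(r\log\gamma)}
\;\le\;C\,r^\kappa\gamma^{-2r},
\qquad C:=\frac{2^{n+\kappa+2}(\kappa+1)}{(1-\gamma^{-2})^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $p:=T_r\circ u$ and $q:=\frac2{\bg-1}\,U_{r-1}\circ u$. By Pell's identity,
\[
P\;:=\;p^2-1\;=\;-hq^2 .
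\]

\emph{Adding the two inequalities.} Take $a=\alpha_r^+$ in \eqref{eq:up} and
$a=\alpha_r^-$ in \eqref{eq:low}. In the sum, $\int P\,d\nu$ cancels:
\begin{equation}\label{eq:sum}
0\;\le\;L_{\alpha_r^+}(1+P)+L_{\alpha_r^-}(-P)
\;=\;1-\alpha_r^+-(\alpha_r^+-\alpha_r^-)\int P\,d\nu_w .
\end{equation}

\emph{Estimating the integral.} We have $P(0)=p(0)^2-1=\sinh^2(r\log\gamma)$,
and all the roots $t_1,\dots,t_{2r}$ of $P=-hq^2$ lie in $[1,\bg]$. So for
$0\le t\le1$, by Bernoulli's inequality,
\[
\frac{P(t)}{P(0)}\;=\;\prod_{j=1}^{2r}\Bigl(1-\frac t{t_j}\Bigr)
\;\ge\;(1-t)^{2r}\;\ge\;\max(0,1-2rt).
\]
Therefore
\[
\int P\,d\nu_w\;\ge\;P(0)\int_0^{1/(2r)}(1-2rt)\,\kappa t^{\kappa-1}dt
\;=\;\frac{\sinh^2(r\log\gamma)}{(\kappa+1)(2r)^\kappa}.
\]
Together with \eqref{eq:sum} and $\alpha_r^+\ge\alpha$, this gives the first
inequality in \eqref{eq:main}. The second follows from
$2\sinh(r\log\gamma)\ge(1-\gamma^{-2})\gamma^r$.
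\end{proof}

This proves \eqref{eq:HL}, and with it the monotone convergence of both bounds
to $\vol K$.

\begin{remark}[The same rate without eigenvalues]
Let $A:=\int P\,d\nu$ and $D:=\int P\,d\nu_w$. The two inequalities added in
\eqref{eq:sum} read $\alpha_r^+\le b:=(A+1)/(D+1)$ and $\alpha_r^-\ge A/D$.
Moreover $b-A/D=(1-b)/D\le(1-\alpha)/D$. So the interval $[2^nA/D,\,2^nb]$
contains $\vol K$, and its length also obeys \eqref{eq:main}. It is obtained
from two inner products of the coefficients of $P$ with moment vectors.
\end{remark}

\paragraph{Running example}
Here $u(t)=3-2t$ and $\sinh^2(r\log\gamma)=T_r(3)^2-1$. At the orders tabulated
in \cite[Sec.~4.4]{hl}, the first bound in \eqref{eq:main} exceeds the true
width by a factor of about two to four.
\begin{center}
\begin{tabular}{lcccc}
\toprule
order $r$ & $1$ & $2$ & $5$ & $10$\\
\midrule
width reported in \cite{hl}
& $1.0\cdot10^{-1}$ & $3.4\cdot10^{-3}$ & $1.3\cdot10^{-7}$ & $4.2\cdot10^{-15}$\\
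bound \eqref{eq:main}, rounded up
& $1.9\cdot10^{-1}$ & $8.7\cdot10^{-3}$ & $4.4\cdot10^{-7}$ & $1.7\cdot10^{-14}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Sharpness of the rate}\label{sec:sharp}

Sharpness of the base $\gamma^{-2}$ is observed numerically in
\cite[Rem.~11]{hl}. We prove that both the base and the prefactor are exact for
every admissible $g$. In this section $\bg=\max_B g$, and $\lesssim$ denotes
inequality up to a positive factor depending only on $g$ and $w$. We first
check that $\hat\nu$ is not too thin.

\begin{lemma}[Residual measure]\label{lem:residual}
Every Borel function $\phi\ge0$ satisfies
$\int_1^{\bg}\phi(t)(\bg-t)^n\,dt\lesssim\int\phi\,d\hat\nu$.
\end{lemma}

\begin{proof}
We may suppose that $\phi=0$ outside $(1,\bg]$. For $0<s\le1$ we have
$\delta_s(B)\subseteq B$, so
\[
\int\phi\,d\hat\nu\;\ge\;2^{-n}\int_{\delta_s(B)}\phi(g(x))\,dx
\;=\;s^\kappa\int\phi(s\tau)\,d\nu(\tau).
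\]
Integrating over $s\in(0,1)$ and substituting $t=s\tau$, we get
\[
\int\phi\,d\hat\nu
\;\ge\;\int_{(1,\bg]}\int_1^\tau\phi(t)\frac{t^\kappa}{\tau^{\kappa+1}}\,dt\,d\nu(\tau)
\;\ge\;\bg^{\,-\kappa-1}\int_1^{\bg}\phi(t)\,\nu([t,\bg])\,dt .
\]
Let $x^*$ maximize $g$ on $B$, and let $\Lambda\ge\bg$ be a Lipschitz constant
of $g$ on $B$ for the maximum norm. For $\eta:=(\bg-t)/(2\Lambda)\in[0,1]$, the
cube $(1-\eta)x^*+\eta B$ lies in $B$ and within distance $2\eta$ of $x^*$.
Hence $g\ge t$ on it, and $\nu([t,\bg])\ge\eta^n$.
\end{proof}

\begin{proposition}[Matching lower bound]\label{prop:sharp}
If $\bg=\max_Bg$, there is $c>0$ such that, for all $r\ge1$,
\[
v_r^+-\vol K\;\ge\;c\,r^\kappa\gamma^{-2r},\qquad
\vol K-v_r^-\;\ge\;c\,r^\kappa\gamma^{-2r}.
\]
\end{proposition}

\begin{proof}
Let $\psi\in\R[t]_{2r}$ be non-negative on $[1,\bg]$. Put $N:=2r+n$ and expand
\[
(\bg-t)^n\psi(t)\;=\;\sum_{k=0}^N b_k\,U_k(u(t)).
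\]
The $U_k$ are orthonormal for $\frac2\pi\sqrt{1-u^2}\,du$ on $[-1,1]$, where
$|U_k(u)|\sqrt{1-u^2}\le1$. With Lemma~\ref{lem:residual}, this gives
$|b_k|\lesssim\int_1^{\bg}(\bg-t)^n\psi\,dt\lesssim\int\psi\,d\hat\nu$.

The roots of $U_k\circ u$ lie in $[1,\bg]$, and
$U_k(u(0))=\sinh((k+1)\log\gamma)/\sinh(\log\gamma)\lesssim\gamma^k$. Factoring
as in Theorem~\ref{thm:main}, we find for $0\le t\le1$ that
\[
0\;\le\;U_k(u(t))\;\le\;U_k(u(0))\,(1-t/\bg)^k\;\lesssim\;\gamma^ke^{-(k+1)t/\bg}.
\]
Thus $\int|U_k\circ u|\,d\nu_w\lesssim\gamma^k(k+1)^{-\kappa}$. Since
$N+1\le(k+1)(N-k+1)$,
\[
\sum_{k=0}^N\frac{\gamma^k}{(k+1)^\kappa}
\;\le\;\frac{\gamma^N}{(N+1)^\kappa}\sum_{j\ge0}(j+1)^\kappa\gamma^{-j}
\;\lesssim\;r^{-\kappa}\gamma^{2r}.
\]
Finally $\bg-t\ge\bg-1$ on $[0,1]$. Combining these estimates, we obtain
$c_0>0$, independent of $r$ and $\psi$, with
\begin{equation}\label{eq:compare}
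\int\psi\,d\hat\nu\;\ge\;c_0\,r^\kappa\gamma^{-2r}\int|\psi|\,d\nu_w .
\end{equation}
Hence $L_a(\psi)=\int\psi\,d\hat\nu+(\alpha-a)\int\psi\,d\nu_w\ge0$ for
$a=\alpha\pm c_0r^\kappa\gamma^{-2r}$. Apply this to $\psi=p^2$ in
\eqref{eq:up} and to $\psi=hq^2$ in \eqref{eq:low}.
\end{proof}

In particular, the estimate $O(\gamma^{-2r})$ written in
\cite[Sec.~1.4 and Thm.~7(iii)]{hl} has to be read with the factor $r^\kappa$
that appears in \cite[Thm.~5]{hl}.

\section{Lifting to the moment-SOS hierarchy}\label{sec:sos}

The Stokes-augmented problem \cite[Eq.~(14)]{tlh} minimizes $\int_BW\,dx$ over
functions $W$ and vector fields $X$ subject to
\[
W\ge0\ \text{ on }B,\qquad
W-\dive X-1\ge0\ \text{ on }K,\qquad
X\cdot\nabla g\ge0\ \text{ on }\partial K .
\]
In its SOS version of degree $d$, the unknowns are polynomial. Each left-hand
side must be an SOS plus SOS multiples of the polynomials defining the set,
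namely $1-x_i^2$ for $B$ and $1-g$ for $K$. For $\partial K$, any polynomial
multiple of $1-g$ is allowed. All terms have degree at most $d$. Call the
optimal value $v_d^{\rm sos}$.

The rate is transferred to $v_d^{\rm sos}$ in \cite[Sec.~6]{hl} by way of the
Markov--Luk\'acs theorem and Putinar's Positivstellensatz. One can instead
write down a feasible point.

\begin{corollary}[Rate of the hierarchy]\label{cor:sos}
If $r\ge1$ and $d\ge(2r+1)m$, then $\vol K\le v_d^{\rm sos}\le v_r^+$.
Consequently $v_d^{\rm sos}-\vol K=O(d^\kappa\gamma^{-d/m})$.
\end{corollary}

\begin{proof}
Let $E(x):=(w_1x_1,\dots,w_nx_n)$. Differentiating the quasi-homogeneity
relation gives $E\cdot\nabla g=mg$. In particular $\nabla g\ne0$ on
$\partial K$, and the divergence theorem shows that
$\int_BW\ge\int_KW\ge\vol K$ at every feasible point.

Let $p\in\R[t]_r$ be a generalized eigenvector for $\alpha_r^+$, scaled so that
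$\int p^2d\nu_w=1$. Then $\int p^2d\nu=\alpha_r^+$. Write
$p^2-1=\sum_{k=0}^{2r}a_kt^k$ and set
\[
\phi(t):=\sum_{k=0}^{2r}\frac{a_k\,t^k}{\ws+km},\qquad
W:=p(g)^2,\qquad X:=\phi(g)\,E .
\]
The polynomial $W$ is a square. Since $\dive(g^kE)=(\ws+km)g^k$, we have
$W-\dive X-1=0$. Since $\ws\,\phi(1)=\int(p^2-1)\,d\nu_w=0$, the polynomial
$X\cdot\nabla g=mg\,\phi(g)$ is a multiple of $1-g$. All degrees are at most
$(2r+1)m$, because $\deg g\le m$. So $(W,X)$ is feasible, with value
$2^n\int p^2d\nu=v_r^+$. For the rate, take $r=\lfloor(d-m)/(2m)\rfloor$ in
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[The prefactor is needed here too]
The factor $d^\kappa$ is absent from \cite[Cor.~4]{hl}, but it cannot be
dropped in general. Take $n=w_1=1$, $m=2$ and $g=\bg\,x^2$. The even part of a
feasible $W$ is $\psi\circ g$, with $\deg\psi\le d/2$ and $\psi\ge0$ on
$[0,\bg]$. From $\int_KW\ge\vol K$ we get $\int\psi\,d\nu_w\ge1$ and
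$\int_BW-\vol K\ge2\int\psi\,d\hat\nu$. By \eqref{eq:compare} with
$r=\lceil d/4\rceil$, this is at least a constant times
$d^\kappa\gamma^{-d/m}$.
\end{remark}

\section{Chebyshev ReLU bounds (\textsc{Cheb})}\label{sec:cheb}

For completeness we derive the algebraic rate \cite[Thms.~2 and~3]{hl} of the
other algorithm. The tail estimate below is the one used there, except that we
do not need closed forms for the coefficients. Let $f(t):=\max(0,1-t)$, let
$f_r$ be the partial sum of degree $r$ of its Chebyshev series on $[0,\bg]$,
and let $\varepsilon_r:=\max_{[0,\bg]}|f-f_r|$.

\begin{proposition}[Algebraic convergence]
The estimate $V_r:=2^n(\kappa+1)\int f_r\,d\nu$ satisfies
$|V_r-\vol K|\le2^n(\kappa+1)\varepsilon_r$, and
$r\varepsilon_r\to\sqrt{\bg-1}/\pi$ as $r\to\infty$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:scale} gives $\int f\,d\nu=\alpha/(\kappa+1)$, whence the first
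claim. Let $\varphi:=\arccos(2/\bg-1)$. The function
$F(\theta):=f(\bg(1+\cos\theta)/2)$ vanishes on $[0,\varphi]$ and is smooth on
$[\varphi,\pi]$, with $F'(\varphi^+)=\sqrt{\bg-1}$ and $F'(\pi)=0$. After three
integrations by parts, its $k$-th cosine coefficient is
$-\frac2\pi\sqrt{\bg-1}\,k^{-2}\cos k\varphi+O(k^{-3})$. So, uniformly in
$\theta\in[0,\pi]$, the tail of its cosine series equals
\[
-\frac{\sqrt{\bg-1}}\pi\bigl[R(\theta-\varphi)+R(\theta+\varphi)\bigr]+O(r^{-2}),
\qquad R(\xi):=\sum_{k>r}\frac{\cos k\xi}{k^2}.
\]
The angle $\theta+\varphi$ stays in a compact subset of $(0,2\pi)$, so Abel
summation gives $R(\theta+\varphi)=O(r^{-2})$ uniformly. The maximum of
$|R(\theta-\varphi)|$ is $R(0)=1/r+O(r^{-2})$.
\end{proof}

\section{Conclusion and outlook}

The exponential rate of \textsc{Gevp} follows from a dilation, Pell's identity
and Bernoulli's inequality. The proof of Theorem~\ref{thm:main} uses $g$ only
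through Lemma~\ref{lem:scale}. It therefore applies to any compact bounding
set, with its volume in place of $2^n$, and to continuous quasi-homogeneous
functions that are not polynomials. When $\bg=\max_Bg$, both gaps have exact
order $r^\kappa\gamma^{-2r}$. A natural next step would be to determine their
asymptotic constants.

\begin{thebibliography}{99}

\bibitem{stengle} D.~Henrion. Solving Stengle's example in rational arithmetic:
exact values of the moment-SOS relaxations. arXiv:2512.19141, 2025.

\bibitem{hl} D.~Henrion, J.~B.~Lasserre. Volume of quasi-homogeneous sublevel
sets: Two linear algebra deterministic algorithms with convergence rates.
arXiv:2607.29269, 2026.

\bibitem{hls} D.~Henrion, J.~B.~Lasserre, C.~Savorgnan. Approximate volume and
integration for basic semialgebraic sets. \emph{SIAM Review} 51:722--743, 2009.

\bibitem{hs} D.~Henrion, M.~Safey El Din. Convergence rate of the moment-SOS
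hierarchy for univariate polynomial optimization. arXiv:2609.20544, 2026.

\bibitem{jhw} A.~Jasour, A.~Hofmann, B.~C.~Williams. Moment-sum-of-squares
approach for fast risk estimation in uncertain environments. \emph{Proc.\ IEEE
Conference on Decision and Control}, 2018.

\bibitem{kaniel} S.~Kaniel. Estimates for some computational techniques in
linear algebra. \emph{Math.\ Comp.} 20:369--378, 1966.

\bibitem{kh} M.~Korda, D.~Henrion. Convergence rates of moment-sum-of-squares
hierarchies for volume approximation of semialgebraic sets. arXiv:1612.04146,
2016.

\bibitem{level} J.~B.~Lasserre. Level sets and non Gaussian integrals of
positively homogeneous functions. arXiv:1110.6632, 2011.

\bibitem{l19} J.~B.~Lasserre. Volume of sub-level sets of homogeneous
polynomials. \emph{SIAM J.\ Appl.\ Algebra Geom.} 3, 2019. arXiv:1810.10224.

\bibitem{pell} J.~B.~Lasserre. Pell's equation, sum-of-squares and equilibrium
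measures of a compact set. arXiv:2210.07608, 2022.

\bibitem{stl} C.~Schlosser, M.~Tacchi, A.~Lazarev. Convergence rates for the
moment-SoS hierarchy. arXiv:2402.00436, 2024.

\bibitem{tlh} M.~Tacchi, J.~B.~Lasserre, D.~Henrion. Stokes, Gibbs and volume
computation of semi-algebraic sets. \emph{Discrete Comput.\ Geom.} 69, 2023.
Equation numbers refer to arXiv:2009.12139.

\end{thebibliography}

\end{document}
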